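# How Many Labels Does Graph Mincut Need on the Uniform Square?

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph mincut algorithm of Blum and Chawla can collapse, putting almost every example in one class, when labels are scarce. We ask how far the choice of edge weights can prevent this. Our data are a Poisson sample of expected size $n$ from the unit square, the two classes are its two halves, and the labeled examples are chosen at random. We prove that for some constant $c_0>0$, with at most $n^{c_0}$ labels, *every* nonincreasing function of distance gives error $1/2+o(1)$, even if the function is chosen in hindsight. The weights nevertheless matter a great deal. Threshold graphs well above the connectivity radius need $n^{1/2-o(1)}$ labels, but we show that the weighting $e^{1/d}$ has vanishing error with $n^{1/4+o(1)}$. For this weighting we determine the number of labels needed, up to logarithmic factors, in terms of near-critical continuum percolation.

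## 1. Introduction

Unlabeled data is meant to reduce the number of labels that a learner needs. The algorithm of Blum and Chawla (2001) uses it by joining similar examples with heavy edges and returning the cheapest cut consistent with the known labels. Their Theorem 4.1 shows that if the classes occupy well-shaped regions with a gap between them, the number of labels required does not grow with the amount of unlabeled data. They also warn that with few labels the cheapest cut may put nearly everything in one class. We call this *collapse*. They leave open how best to choose the weights, and mention $e^{1/d}$ as an alternative to a threshold on the distance $d$.

Collapse has since been studied closely for the related $p$-Laplacian methods (Nadler et al., 2009; Slepčev & Thorpe, 2019). Calder, Slepčev and Thorpe (2020) take a fixed kernel profile with bandwidth $\varepsilon$ well above the connectivity radius. For $p>1$ and $n\varepsilon^p\gg\log n$, they prove collapse when the fraction of labeled points is $o(\varepsilon^p)$, and for $p=2$ they show that this rate is sharp. Mincut is the case $p=1$, and the corresponding barrier in the plane is about $\sqrt n$ labels.

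Those arguments treat all short edges as having comparable weight. They do not apply when a tiny change in length changes the weight by a huge factor, as happens for $e^{1/d}$. So they leave the following question.

> Draw about $n$ points uniformly from a square, call its left half positive, and reveal about $m$ random labels. If we may weight edges by any nonincreasing function of distance, how large must $m$ be for mincut to succeed?

The nearest-neighbor rule, which ignores the unlabeled points, has expected error $O(m^{-1/2})$ here for every $n$. For mincut we prove two results.

1. If $m\le n^{c_0}$, where $c_0>0$ is an absolute constant, then all nonincreasing weightings simultaneously have error $1/2+o(1)$.
2. The weighting $e^{1/d}$ passes from collapse to vanishing error within logarithmic factors of a percolation quantity $M=O(n^{1/4}\log^6 n)$. It therefore beats the $\sqrt n$ barrier by a polynomial factor.

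To our knowledge, the first is the only label lower bound for a fixed continuous distribution that places no restriction on the profile, range or steepness of the kernel.

The closest precedents for the second result concern spanning forests. Mincuts approach minimum spanning forest cuts as the weights become steeper (Allène et al., 2010; Couprie et al., 2011). On the complete graph with independent weights, one tree of the forest takes almost all vertices until there are about $n^{1/3}$ sources (Logan et al., 2023; Addario-Berry & Barrett, 2022). That number is $n$ divided by the size of a critical cluster. Our second result is a planar counterpart, which holds for a fixed weighting function and controls classification error.

Section 2 gives the setting and derives the $\sqrt n$ barrier. Section 3 collects percolation tools. Sections 4 and 5 prove the two results, and Section 6 describes what remains open.

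## 2. The Algorithm and the Data

The learning problem is as follows.

1. The examples $X$ form a Poisson process of intensity $n$ on the unit square. Those in the left half are positive and the rest are negative.
2. Each example is independently placed in the labeled set $L$ with probability $m/n$.
3. A *weighting function* is any nonincreasing $w:(0,\infty)\to[0,\infty)$. The edge $xy$ has weight $w(|x-y|)$, and edges of weight zero are absent.
4. Mincut returns a set $V_+\subseteq X$ of least cut weight among those that contain all positive labeled examples and no negative ones. As in Blum and Chawla (2001), ties go to the smallest set.

The *error* is the fraction of $X$ that is misclassified. The side of a cut on which a point lies is its *color*. "With high probability" means with probability tending to 1 as $n\to\infty$. The letters $c,C$ denote positive absolute constants that may change from line to line.

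In the proofs we multiply all lengths by $\ell=\sqrt n$. Thus $X=P\cap[0,\ell]^2$ for a Poisson process $P$ of intensity 1 on the plane. Let $G_\rho$ join points of $P$ at distance at most $\rho$, and let $G_\rho[X]$ be its restriction to $X$. Write $e_\rho(S,S')$ for the number of its edges between $S$ and $S'$, and put $e_\rho(S)=e_\rho(S,X\setminus S)$. If $d_1<\dots<d_N$ are the pairwise distances in $X$, and we read $w(d_{N+1})$ as 0, then

$$\mathrm{cut}_w(S)=\sum_{i=1}^N\big(w(d_i)-w(d_{i+1})\big)\,e_{d_i}(S).\tag{1}$$

All the coefficients are nonnegative.

Tile $[0,\ell]^2$ by $k^2$ cells of side $g\in[2\sqrt{\log n},3\sqrt{\log n}]$, and set $R=15\sqrt{\log n}$. With high probability $|X|=n+o(n)$, no cell is empty, and every unit lattice square holds at most $\log n$ points of $X$. We assume these properties throughout. They imply that $G_R[X]$ is connected and has maximum degree $\Delta=O(\log^2n)$.

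**Lemma 2.1** *If $S$ and $X\setminus S$ each have at least $v\ge\sqrt n$ points, then for all $T\subseteq X$ and $\rho\ge R$,*
$$e_\rho(T)\le C\,|T|\,v^{-1/2}\log^3 n\cdot e_\rho(S).$$

**Proof:** Counting neighbors gives $e_\rho(T)\le C|T|\min(\rho,\ell)^2\log n$.

Each cell holds $O(\log^2n)$ points. So we can choose one point per cell with at least $u=cv/\log^2n$ chosen points of each color. At least $\sqrt u$ adjacent pairs in this $k\times k$ array have different colors. Otherwise fewer than $\sqrt u\le k$ rows, and fewer than $\sqrt u$ columns, would contain both colors. All remaining rows and columns would share one color, leaving fewer than $u$ places for the other.

Let $j=\min(k,\lfloor\rho/5g\rfloor)\ge1$. Take such a pair $a,a'$, and any of the at least $j^2$ chosen points $z$ within $j$ rows and columns of $a$. One of $za,za'$ is a cut edge, of length at most $\sqrt2(j+2)g\le\rho$. Each edge arises at most 8 times. Hence $e_\rho(S)\ge j^2\sqrt u/8\ge c\min(\rho,\ell)^2\sqrt v/\log^2n$. ∎

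This gives the mincut version of the known barrier, which we record for comparison.

**Corollary 2.2** *Fix $C_0$, and suppose that $0<\sup w\le C_0\,w(15\sqrt{\log n/n})$ in the original units. If $m\le\sqrt n/\log^4n$, then with high probability mincut gives one color to all but $n/\log n$ examples.*

**Proof:** After rescaling, $w$ is within a factor $C_0$ of $\min(w,w(R))$. The cut function of the latter is a nonnegative combination of the $e_\rho$ with $\rho\ge R$. Apply Lemma 2.1 with $v=n/\log n$ and with $T$ the set of positive labeled examples. Then $T$ is cheaper than any cut with $v$ points on each side. ∎

## 3. Tools from Percolation

To handle general weights we must understand edges shorter than $R$. The probabilistic estimates in this section adapt standard arguments of planar percolation (van den Berg & Kesten, 1985; Chayes et al., 1986; Kesten, 1987; Borgs et al., 2001).

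At radius $r$, the *occupied* set is the union of the closed discs of radius $r/2$ centered at the points of $P$. Its complement is *vacant*. Occupied components correspond to components of $G_r$, and every edge of $G_r$, drawn straight, is occupied. Let $\theta(r)$ be the probability that a point added at the origin lies in an infinite component, and let $r_c=\inf\{r:\theta(r)>0\}\in(0,\infty)$.

We use the Mecke formula for expected sums over Poisson points, and the following published results.

- **FKG and BK inequalities** (Meester & Roy, 1996, Chapter 2). Two increasing events, or two decreasing events, are positively correlated. Two increasing events on a bounded region occur disjointly with probability at most the product of their probabilities.
- **Box crossing** (Ahlberg et al., 2018, Theorem 1.1). If $r\ge r_c$, a rectangle with short side at least 1 has an occupied long-way crossing with probability bounded below in terms of its aspect ratio alone.
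- **RSW** (Köhler-Schindler & Tassion, 2023, Theorem 1). There is an increasing homeomorphism $\psi$ of $[0,1]$ with the following property for all $r,t$. If a $3t\times t$ rectangle has a vacant short-way crossing with probability $p$, it has a vacant long-way crossing with probability at least $\psi(p)$. Their theorem is stated for symmetric, positively associated bond percolation. Apply it to the vacant bonds of a fine lattice and let the mesh tend to zero.

Let $B_t=[-t,t]^2$, and let $A_t$ be the closed annulus between $\partial B_{t/2}$ and $\partial B_{3t/2}$. It is the union of four $3t\times t$ rectangles, and long-way crossings of all four give a circuit around its hole.

Let $q(r,t)$ be the probability that a $3t\times t$ rectangle has no occupied long-way crossing. It is nonincreasing in $r$. It is also continuous in $r$, since tangencies and similar coincidences have probability zero at any fixed radius. A crossing of a $9t\times t$ strip can be assembled from four horizontal and three vertical crossings of $3t\times t$ rectangles. A $9t\times3t$ rectangle contains two such strips at distance $t$, and they are independent when $r\le t$. So

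$$q(r,3t)\le49\,q(r,t)^2\qquad(r\le t).\tag{2}$$

Fix a power of three $t_0$ so large that $q(t_0,t_0)\le1/150$. A *scale* is a power of three $s\ge t_0$. Define $r_s$ to be the least radius with $q(r_s,s)=1/150$. By (2) and induction, $r_{3s}\le r_s\le t_0$.

**Lemma 3.1** *There is a constant $\kappa\in(0,1)$ such that the following hold for every scale $s$, at radius $r_s$.*

*(a) For $j\ge0$ we have $q(r_s,3^js)\le e^{-2^j}/49$. With probability at least $1-e^{-2^j}/8$, the annulus $A_{3^js}$ contains an occupied circuit lying in an unbounded component. In particular $r_s\ge r_c$.*

*(b) The annulus $A_{243s}$ contains a vacant circuit with probability at least $c$. The component of a point added at the origin leaves $B_{2s}$ with probability at most $Cs^{-\kappa}$.*

*(c) $\theta(r_s)\ge cs^{-1/2}$.*

*(d) $r_s-r_{3s}\ge c/s$.*

**Proof:** (a) The first claim follows by iterating (2), since $49/150<1/e$. Put $t=3^js$. Require crossings of the four rectangles of $A_t$. Also require crossings of rectangles of size $3^{i+1}t\times3^it$ for $i\ge0$, alternately horizontal and vertical, with lower left corner $(-t/2,-t/2)$. Consecutive crossings in this chain meet, and the first meets the circuit. A union bound gives the second claim.

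(b) By planar duality, a vacant short-way crossing of a $3s\times s$ rectangle has probability $1/150$. RSW and a bounded number of applications of FKG give the circuit. Since $r_s\le r_t$ for $t\le s$, the same bound holds at radius $r_s$ for $A_{243t}$, for each scale $t\le s/243$. Taking every second such annulus gives $\log_9 s-O(1)$ independent chances to enclose the origin.

(c) Let $\pi(t)$ be the probability that the occupied component of a point added at the origin reaches $\partial B_t$. A $9s\times s$ strip is crossed with probability at least $1/2$. A crossing gives a self-avoiding path in $G_{r_s}$ with a vertex within $r_s/2$ of the strip's short midline. That vertex lies in a fixed region of area at most $2t_0s$, and two otherwise disjoint paths lead from it to sup-distance more than $2s$. By the Mecke formula and BK, $1/2\le2t_0s\,\pi(2s)^2$. By (a) and FKG, $\theta(r_s)\ge0.9\,\pi(2s)$.

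(d) Let $\mu=r_s/r_{3s}$. We may assume $\mu\le11/9$. As in (2), an $11s\times3s$ rectangle fails to be crossed at radius $r_s$ with probability at most $(9/150)^2$. The same bound then holds for a $9\mu s\times3\mu s$ rectangle.

Now divide lengths by $\mu$. At radius $r_{3s}$, a $9s\times3s$ rectangle fails with probability at most $(9/150)^2$ under intensity $\mu^2$, and with probability $1/150$ under intensity 1. These differ by more than $0.003$. By Pinsker's inequality, the two Poisson laws on a region of area $O(s^2)$ are at total variation distance $O((\mu^2-1)s)$. Hence $\mu-1\ge c/s$. ∎

**Lemma 3.2** *Let $s\ge100t_0$ be a scale with $(m/n)s^2\theta(r_s)\ge1$. With probability at least $c$, some labeled point $y\in B_{s/2}$ has an occupied path at radius $r_s$ to $y+\partial B_{2s}$. (Here all points of $P$ are labeled at rate $m/n$.)*

**Proof:** Let $Z$ count such points. Then $\mathbb EZ=(m/n)s^2\pi(2s)\ge1$.

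Let $\pi(t,t')$ be the probability of an occupied path from $\partial B_t$ to $\partial B_{t'}$. For $10t_0\le d\le s/10$ we have

$$\pi(2s)\ge c\,\pi(d/3)\,\pi(2d,2s),\qquad \pi(2d,2s)\ge cd/s.\tag{3}$$

For the first inequality, use box crossing and FKG to add circuits in $B_{d/3}\setminus B_{d/6}$ and $B_{4d}\setminus B_{2d}$, and a path joining them. For the second, note that a crossing of a square of side $3s$ starts in one of $O(s/d)$ translates of $B_{2d}$.

Now add two labeled points at sup-distance $d$. We bound the probability that $Z$ counts both.

- If $10t_0\le d\le s/10$, independence and (3) give the bound $\pi(d/3)^2\pi(2d,2s)\le C(s/d)\pi(2s)^2$.
- If $d>s/10$, they give $\pi(s/30)^2\le C\pi(2s)^2$.
- If $d<10t_0$, the bound is $\pi(20t_0,2s)\le C\pi(2s)$.

Integrating gives $\mathbb EZ^2\le C\,\mathbb EZ+C(\mathbb EZ)^2$. So $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$. ∎

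**Roads.** Let $\lambda$ be the power of three in $[\log^2n,3\log^2n)$. When $3^j=\lambda$, the failure probabilities in Lemma 3.1(a) are smaller than every inverse power of $n$, because $2^j\ge(\log n)^{1.26}$.

Fix a scale $s$ with $b=\lambda s=o(\ell)$. Divide $[b,(\lfloor\ell/b\rfloor-1)b]^2$ into horizontal strips of width $b$, and also into vertical ones. With high probability every strip has an occupied long-way crossing at radius $r_s$. Choose one in each strip, and call the set of centers of the discs that it meets a *road*. Each road is connected in $G_{r_s}[X]$, and each horizontal road shares a point with each vertical one.

Call $x\in X$ *central* if it is at distance at least $5b$ from the boundary of $[0,\ell]^2$. Four of the crossings surround such a point within $x+B_{2b}$. Therefore:

$(*)$ For $r_s\le\rho\le R$, a central point $x$ is connected to the roads in $G_\rho[X]$ if and only if its component in $G_\rho$ leaves $x+B_{3b}$.

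**Rings.** An *$r$-ring* is a closed walk in $G_r[X]$, drawn with straight edges. Its *inside* is the set of points around which it has nonzero winding number. An occupied circuit at distance more than $r$ from the complement of the square yields a ring through the centers of the discs along it. The circuit can be deformed into this ring by moving points a distance at most $r$.

Given a coloring, a ring or road of radius $r$ is *sealed* if no edge of $G_r[X]$ at any of its vertices is cut. It then has a single color. Longer edges may jump over a sealed ring, but a jump between points of the other color forces a shorter cut edge.

**Lemma 3.3** *Suppose $z,z'\in X$ both have the color opposite to that of a sealed $r$-ring, and the segment $zz'$ meets the ring. Then some vertex $a$ of the ring satisfies $r<|z-a|\le|z-z'|-r/3$.*

**Proof:** Let the segment meet the ring edge $aa'$ at $p$, where $|p-a|\le r/2$. Since the ring is sealed, $z$ and $z'$ are at distance more than $r$ from both $a$ and $a'$. Hence $|z'-p|^2>r^2-|a-a'|^2/4\ge3r^2/4$. It follows that $|z-a|\le|z-p|+r/2\le|z-z'|-(\sqrt3-1)r/2$. ∎

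## 4. Result #1: no weighting function prevents collapse

Blum and Chawla also experiment with multiplying the weights between pairs of unlabeled examples by a factor $\alpha\le1$. Our lower bound allows this too.

**Theorem 4.1** *There is a constant $c_0>0$ such that, in the setting of Section 2 with $m\le n^{c_0}$, the following holds with high probability. For all weighting functions $w$ and all $\alpha\in[n^{-c_0},1]$ simultaneously, mincut has error $1/2+o(1)$. Whenever the weighted graph is connected, mincut gives one color to all but $\sqrt n$ examples.*

The idea is to replace any balanced cut by a very unbalanced one that cuts no more edges of $G_\rho$, for every $\rho$ at once. By (1), this replacement is at least as good for every $w$.

**Proof:** Let $s$ be the largest scale at most $n^{0.01}$, let $r=r_s$, and take the roads for this scale. Set $c_0=\min(0.001,\kappa/200)$. By Lemma 3.1(b) and first moment bounds, with high probability:

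- $|L|\le2n^{0.001}$;
- the $G_r$-component of each $y\in L$ lies in $y+B_{2s}$;
- the labeled points are at distance at least $n^{0.05}$ from each other and from the boundary.

Let $K$ be the union of the $G_r$-components of the labeled points. Then $|K|\le n^{0.022}$, and $K$ meets no road.

Fix $w$ and $\alpha$. In this proof $e_\rho$ counts each edge with a labeled endpoint $1/\alpha$ times, so that (1) remains valid up to a constant factor. Let $\rho_0$ be the greatest length of an edge of positive weight, or 0 if there is none. The weighted graph is $G_{\rho_0}[X]$, and if it has an edge then $e_{\rho_0}$ has a positive coefficient in (1).

Let $S=V_+$. If $S$ or its complement has at most $\sqrt n$ points, we are done, so suppose not. By the tie-breaking rule, every component of the weighted graph that meets $S$ contains a labeled point. Thus $\rho_0\ge r$, since otherwise $S\subseteq K$. Lemma 2.1, even with the extra factor $1/\alpha$, gives

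$$e_\rho(T)<e_\rho(S)\quad\text{whenever }\rho\ge R\text{ and }|T|\le n^{0.1}.\tag{4}$$

*Step 1: $S$ cuts fewer than $n^{0.025}$ edges of $G_r$ outside $K$.* Suppose otherwise, and consider the feasible set $T=S\cap K$. For $\rho<r$, every edge of $G_\rho$ cut by $T$ is also cut by $S$. For $r\le\rho\le R$, the only edges cut by $T$ and not by $S$ are edges leaving $K$. They contribute at most $\Delta|K|/\alpha<n^{0.025}$, while $T$ cuts no edge outside $K$. Together with (4), this gives $e_\rho(T)<e_\rho(S)$ for all $\rho\ge r$. By (1), $S$ is not optimal, a contradiction.

*Step 2: surround the labels with sealed rings.* An edge touches at most 8 roads, so all but $8n^{0.025}$ roads are sealed. Horizontal and vertical roads intersect, so all sealed roads have the same color. Let $S'$ be the *other* color class.

Put $J=\lceil\log^4n\rceil$. Move away from a labeled point $y$ in each of the four axis directions. Use only every second strip, counted from the strip containing $y$, and pick the first $J$ sealed roads. The $j$th roads in the four directions give a sealed ring around $y$. All these rings lie within distance $O(b\,n^{0.025})\le n^{0.04}$ of $y$.

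Let $Z_j$ be the set of vertices of the $j$th rings of all labeled points, and let $I_j$ be the union of their insides. Since $b\gg R$, the following hold:

- the sets $Z_j$ are disjoint;
- every ring is at distance more than $R$ from $L$;
- for $i>j$, the set $Z_i$ is at distance more than $R$ from $I_j$.

Also $L\subseteq I_j$ and $|X\cap I_j|\le n^{0.1}$.

*Step 3: choose one index for all radii.* Let $N_j(\rho)$ be the number of edges of $G_\rho$ between $S'$ and $Z_j$. We claim that some $j$ satisfies

$$\sum_{i>j}N_i(\rho')\ge2\Delta\,N_j(\rho')\tag{5}$$

for every multiple $\rho'$ of $r/3$ in $[0,R]$.

Fix $\rho'$. The tail sums $\sum_{i\ge j}N_i(\rho')$ are nonincreasing in $j$, and are integers at most $4n^2$. If (5) fails at $j$, then the $j$th tail sum exceeds $1+1/(2\Delta)$ times the next. This can happen only $O(\Delta\log n)$ times. Over the $O(R)$ values of $\rho'$, at most $O(\log^{3.5}n)<J$ indices fail. This proves the claim.

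*Step 4: recolor everything outside the rings.* For this $j$, let $T=S'\cap I_j$. It has the same labeled points as $S'$, so $T$ or its complement is feasible. We have $e_\rho(S')-e_\rho(T)=F(\rho)-H(\rho)$, where

$$F(\rho)=e_\rho(S'\setminus T,\,X\setminus S'),\qquad H(\rho)=e_\rho(S'\setminus T,\,T).$$

Let $\rho\le R$, and round it down to a multiple $\rho'$ of $r/3$. An edge $zz'$ counted by $H(\rho)$ meets a $j$th ring, so it has no labeled endpoint. By Lemma 3.3, $z$ has an edge of length at most $\rho'$ to $Z_j$. Each such edge is charged at most $\Delta$ times, so $H(\rho)\le\Delta N_j(\rho')$.

For $i>j$, an edge counted by $N_i(\rho')$ has no endpoint in $I_j$, so it is counted by $F(\rho)$. Thus (5) gives $F(\rho)\ge2H(\rho)$.

With (4), this shows that $e_\rho(T)\le e_\rho(S)$ for every $\rho$. Since $S$ is optimal, equality must hold at $\rho_0$. Hence $\rho_0<R$ and $F(\rho_0)=H(\rho_0)=0$. So the nonempty proper subset $S'\setminus T$ of $X$ is a union of components of the weighted graph. This is impossible if the graph is connected, which proves the second assertion.

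*Step 5: disconnected graphs.* The set $S'\setminus T$ has no labeled points, so it is negative by the tie-breaking rule. Therefore $S'=X\setminus S$. Let $\Gamma$ be the component of $G_{\rho_0}[X]$ that contains the roads. It is disjoint from $S'\setminus T$, so $\Gamma\setminus T\subseteq S$. Any other component that meets $S$ contains some $y\in L$, and by $(*)$ it lies in $y+B_{3b}$. Thus $S$ and $\Gamma$ differ in at most $2n^{0.1}$ points.

It remains to show that $\Gamma$ has equally many points in the two halves, up to $o(n)$, uniformly in $\rho_0$. Let $\tau(x)$ be the least $\rho\le R$ at which the component of $x$ leaves $x+B_{3b}$, or $\infty$ if there is none. By $(*)$, a central point is in $\Gamma$ exactly when $\tau(x)\le\rho_0$. Only $o(n)$ points are not central.

The value $\tau(x)$ depends only on $P\cap(x+B_{4b})$. For fixed $\rho$, the numbers of points with $\tau\le\rho$ in the two halves therefore have the same mean and variance $O(nb^2)=o(n^{1.1})$. The same holds for $\tau<\rho$. Apply Chebyshev's inequality at $\lceil\log n\rceil$ equally spaced quantiles of the law of $\tau$, and use monotonicity between them. With high probability the two counts differ by $o(n)$ for all $\rho$ at once. So the error is $1/2+o(1)$. ∎

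### 4.1 Discussion

The two halves of the square are well-shaped regions in the sense of Blum and Chawla. All they lack is the gap between them. So the gap cannot be removed from their guarantee by choosing a better nonincreasing function of distance. Since our theorem is simultaneous in $w$, it covers their benchmark Mincut-$\delta_{opt}$, and any other way of fitting such a function to the data or to the true labels.

Some restriction on $\alpha$ is necessary, because $\alpha=0$ with steep enough weights gives the nearest-neighbor rule. The theorem also does not cover graphs such as their Mincut-3, which are not defined by distance alone.

## 5. Result #2: steep weights beat the square-root barrier

Let $\sigma$ be the largest scale at most $\sqrt n/\log^4n$, and define

$$M=\min_{\text{scales }s\le\sigma}\ \frac{n}{s^2\,\theta(r_s)}.$$

The denominator is the expected number of points of an infinite component in a square of side $s$, at the radius where crossings of that size become likely. Informally, $M$ is $n$ divided by the size of the largest critical cluster in the data. Parts (b) and (c) of Lemma 3.1 give

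$$c\,n^{\kappa/2}\le M\le C\,n^{1/4}\log^6n.$$

**Theorem 5.1** *In the setting of Section 2, let $w(d)=e^{1/d}$ in the original units.*

*(i) If $m\ge M\log^2n$, then with high probability mincut has error $o(1)$. In particular, $m\ge n^{1/4}\log^9n$ suffices.*

*(ii) If $m\le M/\log^9n$, then with high probability mincut gives one color to all but $o(n)$ examples.*

The proof rests on two lemmas about the optimal cut. After rescaling, the weight is $e^{\ell/d}$. Put $\eta=\log^3n/\ell$. By Lemma 3.1(d),

$$r_s+\eta\le r_{s/3}\quad\text{for all scales }3t_0\le s\le\sigma.\tag{6}$$

**Lemma 5.2** *Each endpoint of a cut edge of length $d\le R$ is joined to a labeled point by a path of a single color whose edges have length at most $d+\eta$.*

**Proof:** Consider the set of points reachable from the endpoint by such paths. If it has no labeled point, flip its color. This saves at least $w(d)$. Every newly cut edge is longer than $d+\eta$, so the added cost is at most $4n^2w(d+\eta)$. But $w(d)/w(d+\eta)\ge\exp(\log^3n/(R+1)^2)>4n^2$. So the flip improves the cut, a contradiction. ∎

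**Lemma 5.3** *Let $r\ge r_c$. If every labeled point inside a sealed $r$-ring has the ring's color, then so does every point inside it.*

**Proof:** Say the ring is negative, and suppose that some point inside it is positive. As $G_R[X]$ is connected, one of its edges leaves the set of positive inside points. Either this edge is cut, or Lemma 3.3 gives a shorter cut edge at its inside endpoint. So among cut edges whose positive endpoint is inside, the shortest has length $d\le R$.

By Lemma 5.2, a positive path with edges of length at most $d+\eta$ leads from that endpoint to a labeled point. This path must leave the inside. Apply Lemma 3.3 to the edge on which it first does so. We obtain a cut edge whose positive endpoint is inside and whose length is at most $d+\eta-r/3<d$. This contradicts the choice of $d$. ∎

**Proof of Theorem 5.1(i):** Let $s^*$ attain the minimum defining $M$. Since $n/(s^*)^2\le M$, we have $s^*\ge n^{1/3}$. Consider the scales $s=s^*/81^i$ that are at least $s^*/\log n$. Their number tends to infinity. Each satisfies the hypothesis of Lemma 3.2, because $\theta(r_s)\ge\theta(r_{s^*})$.

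Take an example $x$ at distance at least $125\sigma$ from the boundary of its half of the square. All but $o(n)$ examples qualify. Use coordinates centered at $x$, and put $z=(9s,0)$. Let $E_s$ be the event that all of the following occur.

1. At radius $r_s$, there are occupied circuits in $A_{9s}$ and in $z+A_s$, and an occupied long-way crossing of $[4.5s,13.5s]\times[-s/2,s/2]$.
2. The event of Lemma 3.2 occurs, translated to $z$.
3. At radius $r_{s/3}$, there is a vacant circuit in $A_{81s}$.

The first event has probability at least $1-15/150$, and the second at least $c$. Both are increasing. The third is independent of them and has probability at least $c$ by Lemma 3.1(b). So $\Pr(E_s)\ge c$. The event $E_s$ depends only on the points in $B_{125s}\setminus B_{4s}$, so these events are independent over our scales. By the Mecke formula and Markov's inequality, with high probability some $E_s$ occurs for all but $o(n)$ examples $x$.

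Suppose $E_s$ occurs, and say the true class of $x$ is positive. Let $Y$ be the set of examples enclosed by the vacant circuit. No edge of $G_{r_{s/3}}$ leaves $Y$, and every labeled point in $Y$ is positive. If an edge of $G_{r_s}$ in $Y$ were cut, Lemma 5.2 and (6) would join its negative endpoint to a negative labeled point within $Y$. So no such edge is cut.

The circuit in $A_{9s}$ therefore gives a sealed ring around $x$. By the first two events, this ring is connected in $G_{r_s}$ to a labeled point of $Y$, so it is positive. By Lemma 5.3, $x$ is colored positive. ∎

For part (ii) we pass a color down through nested circuits at successive near-critical radii. Such circuits are a familiar device in invasion percolation (Járai, 2003).

**Proof of Theorem 5.1(ii):** Use the scales $s=\sigma/9^i$ that are at least $\log n$, and let $s_0$ be the smallest. By Lemma 3.1(a), the following holds with high probability for every such $s$ and every integer point $z$ of the square. The annulus $z+A_{\lambda s}$ contains an occupied circuit at radius $r_s$ that lies in an unbounded component.

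Call a point of $L$ *$s$-active* if it lies in an infinite component of $G_{r_{s/3}}$. The expected number of these is

$$m\,\theta(r_{s/3})\le\frac{9mn}{Ms^2}\le\frac{9n}{s^2\log^9n}.\tag{7}$$

For $s=\sigma$ this is $O(1/\log n)$, so with high probability no point is $\sigma$-active. By Lemma 5.2 and (6), no edge of $G_{r_\sigma}[X]$ lying in an infinite component of $G_{r_\sigma}$ is then cut. Now take the roads for the scale $\sigma$. By $(*)$, all central points in infinite components of $G_{r_\sigma}$ have the same color. Say it is negative, the other case being symmetric.

Call an integer point $z$ of the square *good* if:

- it is at distance at least $20\lambda\sigma$ from the boundary;
- for each of our scales $s$, the box $z+B_{14\lambda s}$ has no $s$-active point;
- the box $z+B_{2\lambda s_0}$ has no labeled point.

By (7), the expected number of integer points that are not good is

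$$O(\lambda\sigma\ell)+O(\lambda^2n/\log^8n)+O(m\lambda^2s_0^2)=O(n/\log^2n).$$

So with high probability all but $o(n)$ examples lie in squares $z+[0,1)^2$ with $z$ good.

Fix a good $z$. Let $\gamma_s$ be the ring obtained from the circuit in $z+A_{\lambda s}$. Let $W_s$ be the set of points of $z+B_{2\lambda s}$ that lie in infinite components of $G_{r_s}$. We show by downward induction that all of $W_s$ is negative. This also makes $\gamma_s$ sealed and negative, since $W_s$ contains its vertices and their neighbors in $G_{r_s}$. The case $s=\sigma$ was proved above.

Assume the claim for $9s$. The inside of $\gamma_{9s}$ contains $z+B_{2\lambda s}$ and is contained in $z+B_{14\lambda s}$. The radii $r_t$ decrease to a positive limit and $s\ge\log n$, so $r_{s/3}\le\frac43r_{9s}$. By Lemma 3.3, no edge of $G_{r_{s/3}}$ with two positive endpoints meets $\gamma_{9s}$.

Suppose some point of $W_s$ is positive, and follow an infinite self-avoiding path of $G_{r_s}$ from it. The path cannot leave the inside of $\gamma_{9s}$ while staying positive. So it contains a cut edge whose positive endpoint is inside. By Lemma 5.2 and (6), a positive path in $G_{r_{s/3}}$ joins that endpoint to a labeled point. This second path also stays inside. The labeled point is therefore $s$-active and lies in $z+B_{14\lambda s}$, contradicting the goodness of $z$.

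Thus $\gamma_{s_0}$ is sealed and negative, and it has no labeled point inside. By Lemma 5.3, every example in $z+[0,1)^2$ is negative. ∎

### 5.1 Discussion

With a threshold graph well above the connectivity radius, a labeled example can be cut off for the price of its own edges. With steep weights, it is tied to its whole cluster of short edges. Near the percolation threshold some clusters are very large, so a few labels suffice to reach them. This is the source of the improvement over Corollary 2.2.

The proof uses the weights only through Lemma 5.2. So Theorem 5.1 also holds for every weighting function that satisfies $w(d)>4n^2w(d+\eta)$ for all $d\le R$, in rescaled units.

The exponent $1/4$ comes from the crude bound in Lemma 3.1(c). On the triangular lattice, the corresponding decay exponent is $5/48$ rather than $1/2$ (Kesten, 1987; Lawler et al., 2002). If continuum percolation has the same exponents, as is expected, then $M=n^{5/96+o(1)}$. We do not prove this, and none of our theorems depends on it.

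## 6. Conclusions

On the uniform square with two adjacent classes, the number of labels that mincut needs under the best nonincreasing function of distance lies between $n^{c_0}$ and $n^{1/4+o(1)}$. No such function makes the requirement independent of the amount of unlabeled data. But the weighting $e^{1/d}$, which has no parameter to tune, is polynomially better than threshold graphs well above the connectivity radius.

Two questions remain. First, our bounds match up to logarithmic factors only for steep weights, and the constant $c_0$ for general weights is small. We conjecture that no weighting function succeeds with $M/n^{\epsilon}$ labels, for any fixed $\epsilon>0$. Second, our proofs use planarity and uniform density, and we do not know the answer in higher dimensions or for general densities.

## References

Addario-Berry, L., & Barrett, J. (2022). Multi-source invasion percolation on the complete graph. arXiv:2208.06509.

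Ahlberg, D., Tassion, V., & Teixeira, A. (2018). Sharpness of the phase transition for continuum percolation in $\mathbb R^2$. *Probability Theory and Related Fields, 172*. arXiv:1605.05926.

Allène, C., Audibert, J.-Y., Couprie, M., & Keriven, R. (2010). Some links between extremum spanning forests, watersheds and min-cuts. *Image and Vision Computing, 28*.

Blum, A., & Chawla, S. (2001). Learning from labeled and unlabeled data using graph mincuts. *International Conference on Machine Learning*.

Borgs, C., Chayes, J. T., Kesten, H., & Spencer, J. (2001). The birth of the infinite cluster: Finite-size scaling in percolation. *Communications in Mathematical Physics, 224*.

Calder, J., Slepčev, D., & Thorpe, M. (2020). Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765.

Chayes, J. T., Chayes, L., Fisher, D. S., & Spencer, T. (1986). Finite-size scaling and correlation lengths for disordered systems. *Physical Review Letters, 57*.

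Couprie, C., Grady, L., Najman, L., & Talbot, H. (2011). Power watershed: A unifying graph-based optimization framework. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 33*.

Járai, A. A. (2003). Invasion percolation and the incipient infinite cluster in 2D. *Communications in Mathematical Physics, 236*.

Kesten, H. (1987). Scaling relations for 2D-percolation. *Communications in Mathematical Physics, 109*.

Köhler-Schindler, L., & Tassion, V. (2023). Crossing probabilities for planar percolation. *Duke Mathematical Journal, 172*. arXiv:2011.04618.

Lawler, G., Schramm, O., & Werner, W. (2002). One-arm exponent for critical 2D percolation. *Electronic Journal of Probability, 7*.

Logan, A., Molloy, M., & Prałat, P. (2023). A variant of the Erdős–Rényi random graph process. *Journal of Graph Theory, 102*.

Meester, R., & Roy, R. (1996). *Continuum percolation*. Cambridge University Press.

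Nadler, B., Srebro, N., & Zhou, X. (2009). Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data. *Advances in Neural Information Processing Systems 22*.

Slepčev, D., & Thorpe, M. (2019). Analysis of $p$-Laplacian regularization in semisupervised learning. *SIAM Journal on Mathematical Analysis, 51*.

van den Berg, J., & Kesten, H. (1985). Inequalities with applications to percolation and reliability. *Journal of Applied Probability, 22*.
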